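# Sequence Form and Hybrid Logit Dynamics: Oscillations, Universality, and PPAD-Completeness in Common-Payoff Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatti and Restelli (2016) expressed the normal-form and agent-form logit dynamics in the sequence form, and proposed their convex combinations as hybrid dynamics. We ask whether a hybrid keeps the guarantees that its two parents share. In two-player common-payoff games with perfect recall, both parents converge to their sets of steady states, and an $\epsilon$-steady state of either can be found in time polynomial in the game size, $1/\epsilon$, and the inverse noise level.

We show that both guarantees fail for every mixing weight $\mu\in(0,1)$, already when sequences have length at most two. In a game with three information sets, almost no trajectory converges. With chance moves, the hybrid can imitate any inward-pointing Lipschitz flow on a cube, in slowed time and to any accuracy over windows of any fixed length. For rational $\mu$, with chance moves and inverse-polynomial noise, finding an $\epsilon$-steady state of such games is PPAD-complete for $\epsilon=10^{-4}\mu(1-\mu)$ and polynomial for $\epsilon\ge 8\mu(1-\mu)$.

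## Introduction

Evolutionary dynamics describe how boundedly rational players adjust their strategies, and they are a standard model of multi-agent learning (Sandholm 2010). In an extensive-form game, the modeler must decide who adjusts. In the *normal form*, a player revises a whole plan. In the *agent form*, each information set revises its own action.

The *sequence form* (von Stengel 1996) makes both choices computationally manageable. It was used for the replicator dynamic by Gatti, Panozzo, and Restelli (2013). Gatti and Restelli (2016) gave sequence-form equations for both logit dynamics and showed that the two differ. They also observed that every convex combination of them is a well-defined dynamic, which they called *hybrid*. Later work developed the normal-form side, for logit equilibria (Ling, Fang, and Kolter 2018) and multiplicative weights (Farina et al. 2022). We know of no result on the behavior of the hybrids.

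The basic test for a learning dynamic is a *common-payoff* game, in which the players have the same utility. Logit dynamics pass this test (Hofbauer and Hopkins 2005; Hofbauer and Sandholm 2007). Convex combinations of dynamics that increase the common payoff still increase it, an observation behind the hybrid dynamics of Sandholm (2005). The two logit dynamics, however, increase two different perturbations of the payoff. Population genetics shows that combining convergent processes can create cycles, as with selection and recombination (Akin 1982) or selection and mutation (Hofbauer 1985). These are the closest precedents for our results.

Stronger negative results are known when interests conflict. Following the idea of Smale (1976), Andrade, Frongillo, and Piliouras (2021) approximate arbitrary flows by replicator dynamics in general matrix games. Bernasconi et al. (2026) and Anagnostides et al. (2026) prove PPAD-hardness for zero-sum games between two teams. We obtain results of both kinds with no conflict of interest.

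**Original contributions** For every weight $\mu\in(0,1)$ we prove three results on two-player common-payoff games whose sequences have length at most two.

- There is a game with three information sets and no chance moves in which the hybrid has a unique steady state and almost no trajectory converges (Theorem 4).
- With chance moves, the hybrid approximately reproduces any inward-pointing Lipschitz flow on a cube, up to a change of speed (Theorem 5).
- With chance moves, rational $\mu$, and inverse-polynomial noise, computing an approximate steady state is PPAD-complete. We determine the accuracy at which hardness begins up to a constant factor (Theorem 6). At a smaller constant $\epsilon$, two actions per information set suffice (Theorem 7).

Both parents are convergent and tractable in these games (Proposition 2). Length two is optimal, because with sequences of length one the parents coincide.

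One mechanism drives all the proofs. The normal-form component sends players into a subtree for the sake of its good action. The agent-form component, for which the subtree is reached too rarely to matter, diverts a fixed share of them to bad actions. The frequency of the bad actions therefore responds to the payoff of the good action and hardly at all to their own payoff. This one-way influence allows us to build circuits.

## Game theoretical preliminaries

**Games and strategies** We consider finite two-player games with perfect recall, possibly with chance moves. An information set $h$ has action set $\rho(h)$ and is reached by the sequence $q_h$ of its owner. We write $q|a$ for $q$ extended by action $a$, and $\ell$ for the maximum length of a sequence. A behavioral profile $\boldsymbol\sigma$ has sequence form $x(q)=\prod_{a\in q}\sigma(a)$.

A *state* is a completely mixed profile, in either representation. *Plans* are the pure sequence-form strategies. The expected utility of player $i$ is $u_i$, and the game has *common payoffs* if $u_1=u_2=u$. Unmarked norms are maximum norms, and $s(t)=1/(1+e^{-t})$.

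**Logit dynamics** Fix a noise level $\eta>0$. The normal-form logit response of player $i$ gives plan $p$ a probability proportional to $\exp[u_i(p,\mathbf x_{-i})/\eta]$. Let $\mathbf y$ be the sequence form of these responses. It can be computed in polynomial time (Gatti and Restelli 2016, Algorithm 1).

The agent-form logit response at an information set $h$ of player $i$ gives action $a$ a probability $\hat\sigma(a)$ proportional to $\exp[u_i(a,\boldsymbol\sigma_{-h})/\eta]$. As in Gatti and Restelli (2016), this utility is not conditioned on reaching $h$. Their Equations (5) and (13) are the vector fields

$$V^0(q)=y(q)-x(q),\qquad V^1(q)=\sum_{a\in q}\big(\hat\sigma(a)-\sigma(a)\big)\prod_{a'\in q,\,a'\ne a}\sigma(a').$$

We call these the *parents*. They satisfy $\|V^0\|\le1$ and $\|V^1\|\le\ell$.

**Hybrid dynamics** The hybrid of their Theorem 18 is

$$\dot{\mathbf x}=V^\mu=(1-\mu)V^0+\mu V^1. \tag{1}$$

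Since $\dot x(q)\ge-(1+\ell)x(q)$, a trajectory that starts at a state remains completely mixed and exists for all positive times. Throughout, we write

$$\nu=1-\mu,\qquad \kappa=\frac{\mu\nu}{1+\mu}.$$

**Definition 1.** *An $\epsilon$-steady state is a state with $\|V^\mu\|\le\epsilon$. In the problem* STEADY$(\mu)$, *we are given a game with rational data and payoffs in $[-1,1]$, and positive rationals $\eta,\epsilon$ written in unary. We must find an $\epsilon$-steady state.*

## The parent dynamics

We first record what the parents have in common. The convergence statement is known, and the algorithm is the usual potential argument.

**Proposition 2.** *Let $\mu\in\{0,1\}$. In common-payoff games, every trajectory converges to the set of steady states, and* STEADY$(\mu)$ *is solvable in polynomial time.*

*Proof.* The normal form and the agent form are both strategic-form games with common payoffs. In such a game, with mixed strategies $\pi_j$ and Shannon entropy $\mathrm H$, the function

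$$\Phi=u+\eta\sum_j \mathrm H(\pi_j)$$

is a strict Lyapunov function for the logit dynamic (Hofbauer and Sandholm 2007; Sandholm 2010, Chapter 7). Convergence follows by realization equivalence.

In both forms, $\Phi$ ranges over an interval of length at most $2+\eta\sum_h\ln|\rho(h)|$. Replacing $\pi_j$ by its logit response $\hat\pi_j$ raises $\Phi$ by

$$\eta\,\mathrm{KL}(\pi_j\,\|\,\hat\pi_j)\ge\tfrac\eta2\|\pi_j-\hat\pi_j\|_1^2 .$$

If $\|V^\mu\|>\epsilon/4$, then some player (for $\mu=0$) or agent (for $\mu=1$) has $\|\pi_j-\hat\pi_j\|_1>\epsilon/(4\ell)$. Starting from the uniform behavioral profile, this can happen for only polynomially many replacements. For $\mu=0$, the player to update is the owner of a violating sequence, and we only store $\mathbf x_i$ and replace it by $\mathbf y_i$.

Each replacement is a map with a polynomial Lipschitz constant. Polynomially many bits therefore keep the computed run exponentially close to the exact run that makes the same replacements. It suffices to stop when the computed residual is at most $\epsilon/2$. □

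If $\ell=1$, utility is additive over a player's information sets, so the normal-form response is the product of the agent-form responses. Then $V^0=V^1$, and Proposition 2 holds for all $\mu$. From now on, $\mu\in(0,1)$ is fixed.

## One-way influence in the hybrid dynamics

### Circuit games

We use the following family of games, with $\eta=1$.

Player 2 has $n$ *switches*. A switch is an information set with actions *on* and *off*, and $z_j$ is the probability that switch $j$ is on.

Player 1 has a number of *forks*. A fork consists of an information set with actions *out* and *in*, followed after *in* by an information set with one *good* action and $M$ *bad* actions. For fork $k$, let $r_k$ be the probability of *in*, and let $b_k$ be the total probability of the sequences that end in a bad action.

Given $\mathbf w_0\in\mathbb R^n$ and affine functions $g_k$ and $d_k$, with $d_k\ge0$ on $[0,1]^n$, the common expected utility is

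$$u=\mathbf w_0\cdot\mathbf z+\sum_k\big(r_k\,g_k(\mathbf z)-b_k\,d_k(\mathbf z)\big). \tag{2}$$

This utility is realized by a game tree through the standard link between polymatrix and Bayesian games (Howson and Rosenthal 1974). Write (2) as a sum of $m$ terms, each involving at most one fork and at most one switch, so that every fork and switch appears. Chance draws a term uniformly. Each player learns only which of her own forks or switches is called, and plays it without observing the other player. Both receive $m$ times the value of the term at the chosen actions. The game has perfect recall and $\ell=2$. With one fork and one switch, no chance move is needed.

A plan selects one outcome in each fork or switch of its owner, and (2) is additive over these selections. The normal-form response is therefore a product distribution. At a switch the two parents agree, and

$$\dot z_j=s(w_j)-z_j,\qquad \mathbf w=\mathbf w_0-\sum_k b_k\nabla d_k+\sum_k r_k\nabla g_k. \tag{3}$$

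We call the last sum the *back-reaction*.

Now consider a fork, and drop its index. The normal-form response gives the good sequence and the set of bad sequences the probabilities

$$y_G=\frac{e^g}{1+e^g+Me^{g-d}},\qquad y_B=Me^{-d}\,y_G .$$

The agent-form responses give *in* and the set of bad actions the probabilities

$$\alpha=s(g-d\,b/r),\qquad \beta=s(\ln M-rd).$$

Substituting in (1) and summing over the bad actions, we obtain

$$\begin{aligned}\dot r&=\nu(y_G+y_B)+\mu\alpha-r,\\ \dot b&=\nu y_B+\mu\alpha\,b/r+\mu r\beta-(1+\mu)b.\end{aligned} \tag{4}$$

Equations (3) and (4) form a closed system. At an $\epsilon$-steady state we have $|\dot z_j|,|\dot r|\le\epsilon$. We also have $|\dot b|\le2\epsilon$, because $r-b$ is the probability of the good sequence.

### Wide forks

Fix a vector $\mathbf c$ and an affine function $g$ with

$$0<\lambda^-\le s(g(\mathbf z))\le\lambda^+\le 1/20\qquad\text{on }[0,1]^n.$$

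For an integer $\Lambda$, the corresponding *wide fork* has

$$d(\mathbf z)=3\Lambda-\mathbf c\cdot\mathbf z,\qquad M=\lceil e^\Lambda\rceil .$$

We show that, for large $\Lambda$, it behaves like the system

$$\dot r=\nu\,s(g(\mathbf z))-r,\qquad \dot b=\mu r-(1+\mu)b. \tag{5}$$

The vector $\mathbf c$ does not appear in (5), although the fork contributes $b\,\mathbf c$ to the incentives (3) of the switches. Define

$$\Omega=\{(r,b):\ \nu\lambda^-/2\le r\le2\lambda^+,\ \ \mu\nu\lambda^-/16\le b\le r\}.$$

**Lemma 3.** *Let $\Lambda\ge\max\{2,\|\mathbf c\|_1\}$.*

*(a) Along every trajectory, $(r,b)$ enters $\Omega$ in finite time, and it never leaves $\Omega$ once inside.*

*(b) As $\Lambda\to\infty$, the right-hand side of (4) converges to that of (5) in the $C^1$ norm on $\Omega\times[0,1]^n$.*

*(c) If $\epsilon\le\mu\nu\lambda^-/16$, every $\epsilon$-steady state has $(r,b)\in\Omega$ and $|b-\kappa s(g)|\le2\epsilon+o(1)$. The term $o(1)$ tends to zero as $\Lambda\to\infty$ at a rate that depends only on $\mu$ and $\lambda^-$.*

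*Proof.* We have $2\Lambda\le d\le4\Lambda$, so $Me^{-d}\le2e^{-\Lambda}$. Since $y_G+y_B=s(g+\ln(1+Me^{-d}))$, it follows that

$$s(g)\le y_G+y_B\le(1+2e^{-\Lambda})s(g).$$

Moreover, $0\le\alpha\le s(g)$. Hence, at every state,

$$\nu\lambda^--r\le\dot r\le\tfrac32\lambda^+-r. \tag{6}$$

If $\nu\lambda^-/2\le r\le2\lambda^+$, then $rd\le\Lambda/2$, and so $1-\beta\le e^{-\Lambda/2}\le1/2$. In that case

$$\dot b\ge\mu\nu\lambda^-/4-2b. \tag{7}$$

Applying (6) and then (7) proves (a). Combined with $|\dot r|\le\epsilon$ and $|\dot b|\le2\epsilon$, the same inequalities place the $\epsilon$-steady states of (c) in $\Omega$.

On $\Omega$ we have $b/r\ge\mu\nu\lambda^-/2$, so $\alpha\le e^{-\mu\nu\lambda^-\Lambda}$. The differences between the right-hand sides of (4) and (5) are

$$\nu\big(y_G+y_B-s(g)\big)+\mu\alpha\qquad\text{and}\qquad \nu y_B+\mu\alpha\,b/r-\mu r(1-\beta).$$

Both are exponentially small in $\Lambda$. Differentiation multiplies these bounds by $O(\Lambda)$, because $s'\le\min\{s,1-s\}$ and $r$ is bounded away from zero. This proves (b).

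Finally, an $\epsilon$-steady state in $\Omega$ satisfies $|r-\nu s(g)|\le\epsilon+o(1)$ and $|(1+\mu)b-\mu r|\le2\epsilon+o(1)$. Eliminating $r$ gives (c). □

At rest, the output of a wide fork is thus $b\approx\kappa s(g)$. The gain $\kappa$ vanishes exactly at the two parents.

## Trajectories of the hybrid dynamics

### Oscillations

One fork and one switch already give three lags in a negative feedback loop, as in the oscillator of Goodwin (1965).

**Theorem 4.** *For every $\mu\in(0,1)$, there is a common-payoff game with three information sets, no chance moves, and $\ell=2$ in which dynamic (1), with $\eta=1$, has exactly one steady state. The initial states whose trajectories converge form a set of measure zero.*

*Proof.* Take one switch and one wide fork, with

$$g(z)=-3-z,\qquad c>\nu/\kappa,\qquad w_0=-(c\kappa-\nu)\,s(-7/2).$$

We can use $\lambda^-=1/160$ and $\lambda^+=1/20$. The limit system consists of (5) and $\dot z=s(w_0+cb-r)-z$. Its zeros satisfy $r=\nu s(g)$, $b=\kappa s(g)$, and

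$$z=s\big(w_0+(c\kappa-\nu)s(-3-z)\big).$$

The right-hand side decreases in $z$, so $z=1/2$ is the only solution. The resulting zero lies in the interior of $\Omega\times[0,1]$.

Put $\psi=\nu s'(-7/2)/4$. In the variables $(r,b,z)$, the Jacobian at this zero is

$$\begin{pmatrix}-1&0&-4\psi\\ \mu&-(1+\mu)&0\\ -1/4&c/4&-1\end{pmatrix}.$$

Its characteristic polynomial is

$$\big((\chi+1)^2-\psi\big)(\chi+1+\mu)+\psi\mu c.$$

As $c\to\infty$, the roots are asymptotic to the three cube roots of $-\psi\mu c$. Fix $c$ so large that one root is negative and two have positive real part.

By Lemma 3(b), compactness, and the inverse function theorem, for large $\Lambda$ the system (3)–(4) has exactly one zero in $\Omega\times[0,1]$. This zero is hyperbolic, with a one-dimensional stable manifold. By Lemma 3(a), there is no steady state outside that region.

At a steady state of the full game, each bad sequence $q$ satisfies

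$$x(q)\,(1+\mu-\mu\alpha/r)=(\nu y_B+\mu r\beta)/M>0.$$

The bad sequences therefore have equal probability, and the zero corresponds to exactly one steady state.

If a trajectory converges, its projection $(r,b,z)$ converges to that zero, and so starts on the stable manifold. This is a null set in $\mathbb R^3$. Its preimage under the linear projection is a null set of states. □

### Universality

With more forks, the hybrid can follow a prescribed flow. Let $C=[\theta,1-\theta]^n$ with $0<\theta<1/2$. A vector field $f$ on $C$ *points inward* if $f_j>0$ on the face $z_j=\theta$ and $f_j<0$ on the face $z_j=1-\theta$, for every $j$.

**Theorem 5.** *Let $\mu\in(0,1)$, let $f$ be an inward-pointing Lipschitz field on $C$ with flow $\phi$, and let $\delta,T>0$. There are $\gamma>0$ and a common-payoff circuit game with $n$ switches such that the following hold.*

*(a) Every trajectory of (1) has a time $t_0$ such that, for all $t\ge t_0$, we have $\mathbf z(t)\in C$ and*

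$$\max_{0\le\tau\le T}\big\|\mathbf z(t+\tau/\gamma)-\phi_\tau(\mathbf z(t))\big\|\le\delta .$$

*(b) For every $\mathbf z^0$ in the interior of $C$, one can take $t_0=0$ on an open set of initial states that contains a state with $\mathbf z=\mathbf z^0$.*

*Proof.* We work with the log-odds $\zeta_j=s^{-1}(z_j)$. The cube becomes $[-D,D]^n$, and $f$ becomes an inward-pointing Lipschitz field $\tilde f$. Since $s$ is 1-Lipschitz, it suffices to prove the estimate for $\boldsymbol\zeta$. Below, $\gamma$ is small, and the constants $K_i$ and those in $O(\cdot)$ depend only on $\mu$, $D$, and $\tilde f$.

*Construction.* Let $\Pi(\mathbf z)$ be $\boldsymbol\zeta$ with each coordinate clipped to $[-D,D]$. This function extends continuously to $[0,1]^n$. Put

$$\omega=2+\frac1{1+\mu},\qquad F(\mathbf z)=\Pi(\mathbf z)+\gamma\omega\,\tilde f(\Pi(\mathbf z)).$$

Since $\tilde f$ points inward, there is $K_1>0$ with $\|F\|\le D-K_1\gamma$ for all small $\gamma$. By the Stone–Weierstrass theorem, $F$ is within $\gamma^2/2$ of a finite sum $\sum_k\mathbf A_ke^{\boldsymbol\xi_k\cdot\mathbf z}$.

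Take $\mathbf w_0=0$ and one wide fork for each term, with

$$g_k=\boldsymbol\xi_k\cdot\mathbf z-L,\qquad \mathbf c_k=e^L\mathbf A_k/\kappa .$$

Let $\lambda_k^\pm$ be the extreme values of $s(g_k)$. Since $e^Ls(t-L)\to e^t$ uniformly on bounded sets, we can fix $L$ so large that $\lambda_k^+\le1/20$ for all $k$ and

$$\Big\|\kappa\sum_k s(g_k)\mathbf c_k-F\Big\|\le\gamma^2,\qquad \sum_k2\lambda_k^+\|\boldsymbol\xi_k\|\le\gamma^2. \tag{8}$$

Then fix $\Lambda$ so large that the errors in Lemma 3(b), weighted by $\|\mathbf c_k\|$, sum to at most $\gamma^2$.

*Aggregation.* Define

$$\mathbf R=\frac{\mu}{1+\mu}\sum_kr_k\mathbf c_k,\qquad \mathbf B=\sum_kb_k\mathbf c_k .$$

By Lemma 3(a), every fork is eventually in its region $\Omega$. From then on, (3), (5), and (8) give

$$\begin{aligned}\dot{\mathbf R}&=F(\mathbf z)-\mathbf R+O(\gamma^2),\\ \dot{\mathbf B}&=(1+\mu)(\mathbf R-\mathbf B)+O(\gamma^2),\\ \mathbf w&=\mathbf B+O(\gamma^2).\end{aligned} \tag{9}$$

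By (9) and (3), the following inequalities become true one after the other and then remain true:

$$\|\mathbf R\|\le D-K_1\gamma/2,\qquad \|\mathbf B\|\le D-K_1\gamma/4,\qquad \|\boldsymbol\zeta\|\le D. \tag{10}$$

Once they hold, $\Pi(\mathbf z)=\boldsymbol\zeta$ and $\|\mathbf w\|\le D$. The mean value theorem gives

$$\dot\zeta_j=\frac{s(w_j)-s(\zeta_j)}{s'(\zeta_j)}=k_j(t)\,(w_j-\zeta_j),$$

where $k_j$ lies between two positive constants and $k_j=1+O(|w_j-\zeta_j|)$.

*Synchronization.* Fix $j$, and let $e_1=R_j-B_j$ and $e_2=B_j-\zeta_j$. By (9),

$$\dot e_1=-(2+\mu)e_1-e_2+O(\gamma),\qquad \dot e_2=(1+\mu)e_1-k_je_2+O(\gamma^2).$$

In the derivative of $W_j=(1+\mu)e_1^2+e_2^2$ the cross terms cancel, so

$$\dot W_j\le-K_2W_j+O\big(\gamma\sqrt{W_j}\big)$$

for some $K_2>0$. For any large enough constant $K_3$, the inequalities

$$W_j\le K_3\gamma^2\qquad(j=1,\dots,n) \tag{11}$$

become true and remain true. Let $t_0$ be a time at which all forks are in their regions and (10) and (11) hold. After $t_0$, the vectors $\mathbf R$, $\mathbf B$, and $\boldsymbol\zeta$ are within $O(\gamma)$ of each other, and $\dot{\boldsymbol\zeta}=\mathbf B-\boldsymbol\zeta+O(\gamma^2)$.

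*Slow motion.* Consider the weighted mean

$$\mathbf m=\frac1\omega\Big(\mathbf R+\frac{\mathbf B}{1+\mu}+\boldsymbol\zeta\Big)=\boldsymbol\zeta+O(\gamma).$$

Adding the three differential equations gives $\dot{\mathbf m}=\gamma\tilde f(\boldsymbol\zeta)+O(\gamma^2)$. Hence, for $t\ge t_0$ and $0\le\tau\le T$,

$$\boldsymbol\zeta(t+\tau/\gamma)=\boldsymbol\zeta(t)+\int_0^\tau\tilde f\big(\boldsymbol\zeta(t+\tau'/\gamma)\big)\,d\tau'+O\big(\gamma(1+T)\big).$$

For small $\gamma$, Grönwall's inequality yields (a).

For (b), start from $\mathbf z^0$ with $r_k=\nu s(g_k(\mathbf z^0))$ and $b_k=\kappa s(g_k(\mathbf z^0))$, splitting $b_k$ equally among the bad sequences. Every fork is then in the interior of its region. By (8), $\mathbf R=\mathbf B$ is within $\gamma^2$ of $F(\mathbf z^0)$. Thus (10) and (11) hold strictly, provided $K_3$ was chosen large enough. They also hold at all nearby states. □

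## Steady states of the hybrid dynamics

The sequence form lets us evaluate $V^\mu$ in polynomial time. We now show that making it small is as hard as computing a Nash equilibrium of a general game.

We reduce from PURE-CIRCUIT. An instance consists of nodes and gates, and each node is the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$, subject to the following rules.

- A NOT gate (one input) or NOR gate (two inputs) has output 1 if all its inputs are 0, and output 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete even if each node feeds at most two output nodes (Deligkas et al. 2022, Corollary 2.3). Like those authors, we implement the gates by thresholds.

**Theorem 6.** *Fix a rational $\mu\in(0,1)$.*

*(a)* STEADY$(\mu)$ *is in PPAD.*

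*(b) It is PPAD-hard for $\epsilon=10^{-4}\mu(1-\mu)$ on common-payoff games with chance moves and $\ell=2$. This holds even if the number of actions per information set is bounded by a constant depending only on $\mu$, and $1/\eta$ is at most linear in the size of the game.*

*(c) It is solvable in polynomial time on common-payoff games when $\epsilon\ge4\ell\mu(1-\mu)$.*

*Proof.* (a) For $a\in\rho(h)$, define

$$G(\boldsymbol\sigma)(a)=\big(1-\mu x(q_h)-\nu y(q_h)\big)\sigma(a)+\mu x(q_h)\hat\sigma(a)+\nu y(q_h|a).$$

These numbers are nonnegative and sum to one at each $h$, so $G$ maps behavioral profiles to behavioral profiles. The definitions of $V^0$ and $V^1$ give

$$V^\mu(q_h|a)=\sigma(a)V^\mu(q_h)+G(\boldsymbol\sigma)(a)-\sigma(a).$$

Hence $\|V^\mu\|\le\ell\,\|G(\boldsymbol\sigma)-\boldsymbol\sigma\|$.

The map $G$ has a polynomial Lipschitz constant and can be evaluated to any polynomial number of bits in polynomial time. Finding an approximate fixed point of such a map is in PPAD (Papadimitriou 1994; Etessami and Yannakakis 2010). Mixing the result slightly with the uniform profile makes it completely mixed.

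(b) For each node $j$, create one switch and one wide fork. Let $S_j\in[0,2]$ be the sum of the $z_i$ over the inputs $i$ of the gate with output $j$. Give $j$ a threshold $t_j$ and a sign $\varsigma_j$ as follows.

| Node $j$ is | $t_j$ | $\varsigma_j$ |
|---|---|---|
| the output of NOT or NOR | 0.5 | −1 |
| the first output of PURIFY | 0.3 | +1 |
| the second output of PURIFY | 0.7 | +1 |

Read $z_j\le0.1$ as 0, read $z_j\ge0.9$ as 1, and read any other value as $\bot$. We will ensure that every $\epsilon$-steady state has this property:

$$|S_j-t_j|\ge0.2\ \Longrightarrow\ |w_j|\ge6\text{ and }w_j\text{ has the sign of }\varsigma_j(S_j-t_j). \tag{12}$$

Property (12) yields a solution. Indeed, $|z_j-s(w_j)|\le\epsilon$ and $s(6)>0.99$, so a node with $|w_j|\ge6$ reads 1 or 0 according to the sign of $w_j$.

- For NOT and NOR, inputs that are all 0 give $S_j\le0.2$, and an input equal to 1 gives $S_j\ge0.9$.
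- For PURIFY, an input 0 is at least 0.2 below both thresholds, and an input 1 is at least 0.2 above both. Every input is at distance at least 0.2 from one of the thresholds.

To obtain (12), choose a rational $\tau_j$, depending only on $t_j$, within $10^{-4}$ of $s(t_j-5)$. With $\mathbf e_j$ the $j$-th unit vector, set

$$g_j=S_j-5,\qquad \mathbf c_j=10^4\varsigma_j\,\mathbf e_j/\kappa,\qquad w_{0,j}=-10^4\varsigma_j\tau_j .$$

On $[-5,-3]$ we have $1/160\le s\le1/20$ and $s'\ge1/160$. Lemma 3(c) therefore applies with $\lambda^-=1/160$. Since $2\epsilon/\kappa\le4\cdot10^{-4}$, there is a $\Lambda$ depending only on $\mu$ such that every $\epsilon$-steady state satisfies

$$|b_j/\kappa-s(g_j)|\le5\cdot10^{-4}\qquad\text{for all }j.$$

If $|S_j-t_j|\ge0.2$, then $|s(g_j)-s(t_j-5)|\ge12.5\cdot10^{-4}$. In that case $b_j/\kappa-\tau_j$ has the sign of $S_j-t_j$ and magnitude at least $6.5\cdot10^{-4}$.

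By (3), $w_j$ equals $10^4\varsigma_j(b_j/\kappa-\tau_j)$ plus the back-reaction. The back-reaction on $j$ is a sum of at most two numbers $r_k\le1/10$. This proves (12).

For an instance with $n$ nodes, (2) has $O(n)$ terms with bounded rational coefficients. The tree has size $O(n)$ and payoffs of magnitude $O(n)$. Dividing the payoffs and $\eta$ by a common integer of order $n$ brings the payoffs into $[-1,1]$ and leaves (1) unchanged.

(c) We have $\ell\min\{\mu,\nu\}\le2\ell\mu\nu\le\epsilon/2$. Use Proposition 2 to compute an $\epsilon/2$-steady state of the parent with the larger weight. The other parent contributes at most $\ell\min\{\mu,\nu\}$ to $\|V^\mu\|$. □

For $\ell=2$, parts (b) and (c) place the threshold of tractability at $\epsilon=\Theta(\mu(1-\mu))$, with constants independent of $\mu$. Unless PPAD can be solved in polynomial time, the guarantee obtained by solving the nearer parent cannot be improved efficiently by more than a constant factor.

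Wide forks contain many equivalent actions, and logit choice is sensitive to duplicates. Hardness does not depend on this feature.

**Theorem 7.** *For every rational $\mu\in(0,1)$ there is a constant $\epsilon>0$ for which* STEADY$(\mu)$ *is PPAD-hard on common-payoff games with chance moves, $\ell=2$, and two actions at every information set.*

*Proof.* Keep $S_j$, $t_j$, and $\varsigma_j$ as above, and let $L$ be a large integer. For each node $j$, use $N=\lceil200e^L/(\kappa L)\rceil$ forks, each with

$$M=1,\qquad g=S_j-L,\qquad d=L(2-\varsigma_jz_j)\in[L,3L].$$

Put $w_{0,j}=-100\varsigma_j\tau_j$, with $\tau_j$ a rational within $0.1$ of $e^{t_j}$, and let $\epsilon=8^{-L}=o(e^{-L})$. The estimates below hold as $L\to\infty$, uniformly over instances, forks, and $\epsilon$-steady states.

We have $y_G=(1+o(1))e^g$, $y_B=o(e^g)$, and $\alpha\le e^g$. The first equation of (4) gives $r=\Theta(e^{-L})$, so $rd\to0$ and $\beta\to1/2$. The second gives $(1+\mu)b\ge\mu r\beta-2\epsilon$, so $b/r\ge\mu/5$ for large $L$. Hence $\alpha\le e^{g-\mu L/5}=o(e^g)$. Returning to (4), we find

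$$r=(\nu+o(1))e^g,\qquad b=(\kappa/2+o(1))e^g .$$

The back-reaction on a switch is $O(Ne^{-L})=O(1/L)$. Therefore

$$w_j=100\,\varsigma_j\,(e^{S_j}-\tau_j)+o(1).$$

Since $|e^{S_j}-e^{t_j}|\ge|S_j-t_j|$, property (12) holds for some $L$ depending only on $\mu$. The decoding and the normalization are as in Theorem 6(b). □

The same constructions work when interests are opposed.

**Corollary 8.** *Theorems 4, 5, 6(b), and 7 also hold with zero-sum games in place of common-payoff games.*

*Proof.* Reverse the signs of $\mathbf w_0$ and of the linear part of each $d_k$. Give player 1 the utility (2) and player 2 its negative. The bounds on $d_k$ used in the proofs still hold. In (3), only the sign of the back-reaction changes, and Theorems 5, 6(b), and 7 use only its magnitude. In Theorem 4, replace $c\kappa-\nu$ by $c\kappa+\nu$. The factor $(\chi+1)^2-\psi$ becomes $(\chi+1)^2+\psi$, which does not change the asymptotics of the roots. □

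All our circuits pass signals between two players who do not observe each other. This suggests a further question, which we leave open.

**Question 9.** *Is* STEADY$(\mu)$ *solvable in polynomial time on common-payoff games with perfect information?*

## Conclusions and future work

The sequence form makes it possible to add the normal-form and agent-form logit dynamics, but the sum does not keep the guarantees of its terms. In common-payoff games both parents are convergent and tractable. For every intermediate weight, the hybrid can oscillate from almost every initial state and can approximate arbitrary inward-pointing flows. For rational weights and inverse-polynomial noise, its approximate steady states are PPAD-complete to compute. Convergence of a learning algorithm whose mean dynamic is such a hybrid therefore cannot be inferred from convergence of its two components.

Our games have very large constants, which we have not tried to optimize. It would be useful to find small oscillating examples and to learn how often oscillations occur in games from applications. Another direction is to characterize the revision rules whose normal-form and agent-form versions can be mixed without losing convergence.
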